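\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ess}{\mathrm{ESS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Effective sample size and optimal scaling of random-walk Metropolis algorithms in the Bayesian large-sample limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-sample theory suggests tuning a random-walk Metropolis algorithm as if the posterior were Gaussian. The existing justification covers the acceptance rate and the expected squared jumping distance, but not the effective sample size, which determines the Monte Carlo error. In this paper, we determine when the effective sample size converges to its Gaussian value. For a regular model and a fixed preconditioner, it does so if and only if every secondary well of the Kullback--Leibler divergence is less deep than it is high. When some well is deeper than it is high, the effective sample size decays exponentially in the number of observations, at a rate that we identify. Depth depends on the proposal scaling, and this imposes a lower bound on the optimal scaling. As a result, the optimal acceptance rate can be arbitrarily small in a one-parameter model satisfying a Bernstein--von Mises theorem. We also treat runs of finite length, and show that a vanishing proportion of long proposals restores the Gaussian guidelines.
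\end{abstract}

\section{Introduction}

\subsection{Random-walk Metropolis algorithms with large samples}

Let $\pi_n$ be the posterior density of a parameter $\theta\in\R^d$ given $n$ observations. From a state $\theta$, the \emph{random-walk Metropolis} (RWM) algorithm proposes
\[
\theta':=\theta+\frac{\lambda}{\sqrt n}\,M_n\epsilon,
\]
where $\epsilon$ is a standard normal vector, and moves there with probability $\min\{1,\pi_n(\theta')/\pi_n(\theta)\}$. The user chooses the preconditioning matrix $M_n$ and the scaling $\lambda>0$.

The classical rule for choosing $\lambda$ comes from the limit $d\to\infty$ for product targets \citep{RGG}. \citet{SG} instead fix $d$ and let $n\to\infty$. They show that, under a Bernstein--von Mises theorem, the standardized chain converges weakly to an RWM chain with a Gaussian target. Optimizing the expected squared jumping distance (ESJD) of this limit, with the inverse Fisher information as proposal shape, gives $\lambda\approx2.4/\sqrt d$. The corresponding acceptance rate decreases from $0.44$ at $d=1$ towards $0.234$.

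\subsection{Convergence of the effective sample size}

The ESJD involves a single step of the chain. The precision of an ergodic average is measured by the \emph{effective sample size} (ESS), which involves all lags. \citet{SG} use the ESS in their experiments and observe that it leads to nearly the same tuning. It is thus natural to ask: \emph{for which models does the ESS converge to that of the Gaussian limit, and what is the optimal scaling when it does not?}

As \citet{SDDP} point out for pseudo-marginal algorithms, weak convergence does not imply convergence of autocorrelation times. Mixing bounds that discard a set of small probability \citep{BC,Atchade} do not imply it either, because the asymptotic variance may be dominated by that set. A spectral gap bounded away from zero would suffice. We shall see, however, that it is far from necessary.

\subsection{Contributions}

The answer depends on the global shape of the Kullback--Leibler divergence $K$ from the true distribution. We call $K(\theta)$ the \emph{height} of $\theta$, and define a \emph{depth} $D_\lambda(\theta)$ which measures how hard it is for the algorithm to travel from $\theta$ to the true value. Our contributions are:
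\begin{itemize}
\item[(i)] a criterion, $D_\lambda<K$, for convergence of the ESS, which is necessary and sufficient for a fixed preconditioner, together with the exact exponential rate of the ESS (Section~\ref{sec:main});
\item[(ii)] the corresponding results for finite runs, and the sharp polynomial rate at which autocorrelations decay uniformly in $n$ (Section~\ref{sec:main});
\item[(iii)] the limit of the ESS-optimal scaling, which solves the Gaussian tuning problem under a constraint $\lambda\ge\lambda_c$, and a modification of the proposal that removes the constraint (Section~\ref{sec:tuning}).
\end{itemize}
Section~\ref{sec:examples} applies the results to logistic regression, frequency estimation and a normal mixture.

The closest earlier work that we know of is that of \citet{DW}, who bound the variance of time averages of small-noise diffusions on a logarithmic scale. The competition between the mass of a well and its exit time appears there. We compare the results in Section~\ref{sec:connection}. Our upper bounds combine path arguments \citep{HS,DS} with weak Poincar\'e inequalities \citep{RW,ALPW22}.

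\subsection{Notation and framework}

The parameter space $\Theta\subseteq\R^d$ is closed and convex, and proposals outside it are rejected. The observations $Y_1,Y_2,\ldots$ are independent with density $p_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. Limits of random quantities are in probability under their law $\Prob$, as $n\to\infty$. We set
\[
L_\theta:=\log\frac{p_{\theta_0}}{p_\theta},\qquad K(\theta):=\E L_\theta(Y_1),\qquad V_n(\theta):=\log\frac{\pi_n(\theta_0)}{\pi_n(\theta)}.
\]
The Fisher information at $\theta_0$ is $\I$, and $\|x\|_\I^2:=x^T\I x$. We let $\hat\theta_n$ be an efficient estimator, meaning that $\Delta_n:=\sqrt n(\hat\theta_n-\theta_0)$ equals $n^{-1/2}\I^{-1}$ times the score of the sample, up to $o_P(1)$. The chain is standardized through $z:=\sqrt n(\theta-\hat\theta_n)$.

A \emph{test function} is a measurable function $f(z)$ of at most polynomial growth that is not almost everywhere constant. Its autocorrelation at lag $k$, given the data, is $\rho_n(k;f)$. For a run of length $N\le\infty$, the integrated autocorrelation time and the minimum marginal ESS per iteration are
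\[
\tau_n(f,N):=1+2\sum_{k\ge1}(1-k/N)_+\,\rho_n(k;f),\qquad \ess_n(\lambda,N):=\min_{1\le j\le d}\frac1{\tau_n(z_j,N)}.
\]
Thus an average of $f$ over $N$ iterations has variance $\tau_n(f,N)\Var(f)/N$. We omit $N$ when $N=\infty$.

\section{Large-sample asymptotics of the ESS}\label{sec:main}

We use three assumptions. The first is the algorithmic setting of \citet{SG}.

\begin{assumption}[Proposal and initialization]\label{a:prop}
There is a nonsingular matrix $M$ such that $M_nM_n^T\to MM^T$. All chains are stationary.
\end{assumption}

The \emph{limiting RWM} has target $N(0,\I^{-1})$ and increments $\lambda M\epsilon$. We denote its characteristics by $\rho(k;f)$, $\tau(f)$ and $\ess(\lambda)$. It has a positive spectral gap for every $\lambda$ \citep{ALPW24}, so $\tau(f)<\infty$. From now on, lengths and balls refer to the norm $|x|:=\|M^{-1}x\|$, and $\Theta_R:=\{\theta\in\Theta:|\theta-\theta_0|\le R\}$.

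The second assumption collects standard conditions of likelihood theory.

\begin{assumption}[Regular model]\label{a:reg}
The densities $p_\theta$ are positive, and the model is identifiable. It is differentiable in quadratic mean at $\theta_0$, with $\I$ nonsingular. For every $R$, the map $\theta\mapsto L_\theta(y)$ is Lipschitz on $\Theta_R$, with a constant $\Lambda_R(y)$ such that $\E\Lambda_R(Y_1)^2<\infty$. The prior density $\pi_0$ is continuous and positive on $\Theta$.
\end{assumption}

The third excludes deep wells at infinity. Fix a closed ball $U\subset\Theta$ with centre $\theta_0$ and radius $r>0$.

\begin{assumption}[Tails]\label{a:tail}
For every $\eta>0$ there are $R,c>0$ such that the following holds with probability tending to one. For all $\theta\in\Theta\setminus\Theta_R$, we have $V_n(\theta)\ge cn\log|\theta-\theta_0|$, and $V_n\le(1+\eta)V_n(\theta)$ on the convex hull of $\{\theta\}\cup U$.
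\end{assumption}

This is void when $\Theta$ is bounded. It also follows from Assumption~\ref{a:reg} when the posterior is log-concave. Indeed, $V_n/n$ is then convex, vanishes at $\theta_0$ and converges uniformly on $U$ to $K$, which is positive on $\partial U$. Assumptions~\ref{a:reg} and~\ref{a:tail} imply a Bernstein--von Mises theorem (Lemma~\ref{l:post}), so the weak convergence result of \citet{SG} applies throughout.

We now define depth. The stationary flow between two points $x$ and $y$ is roughly $e^{-nJ_\lambda(x,y)}$, where
\begin{equation}\label{eq:cost}
J_\lambda(x,y):=\max\{K(x),K(y)\}+\frac{|x-y|^2}{2\lambda^2}.
\end{equation}
We call this the \emph{cost} of the step from $x$ to $y$. Its two terms have the same order because the proposal variance is of order $1/n$. A \emph{path} is a finite sequence $x_0,\ldots,x_l$ in $\Theta$, with $l\ge1$, and its cost is $\max_iJ_\lambda(x_{i-1},x_i)$. Let $B_\lambda(\theta)$ be the infimum of the costs of the paths from $\theta$ to $\theta_0$, and set
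\[
D_\lambda(\theta):=B_\lambda(\theta)-K(\theta),\qquad \kappa(\lambda):=\sup_{\theta\ne\theta_0}\frac{D_\lambda(\theta)}{K(\theta)}.
\]
Taking short steps along a segment shows that
\begin{equation}\label{eq:segment}
0\le D_\lambda(\theta)\le\max_{x\in[\theta_0,\theta]}K(x)-K(\theta).
\end{equation}

Informally, a well with bottom $\theta$ has mass $e^{-nK(\theta)}$ and retains the chain for $e^{nD_\lambda(\theta)}$ iterations. It should contribute the product of these numbers to $\tau_n$. Our main result confirms this and shows that there is no other obstruction to convergence.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:prop}--\ref{a:tail}, the following hold for every $\lambda>0$:
\begin{itemize}
\item[(i)] if $D_\lambda(\theta)<K(\theta)$ for all $\theta\ne\theta_0$, then $\tau_n(f)\to\tau(f)$ for every test function $f$;
\item[(ii)] in all cases,
\[
-\frac1n\log\ess_n(\lambda)\to\max_{\theta\in\Theta}\{D_\lambda(\theta)-K(\theta)\};
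\]
\item[(iii)] if $D_\lambda(\theta)=K(\theta)$ for some $\theta\ne\theta_0$, and $M_nM_n^T=MM^T+o_P(n^{-1/2})$, then
\[
\liminf_{n\to\infty}\Prob\big(\ess_n(\lambda)\le e^{-\sqrt n}\big)>0.
\]
\end{itemize}
In particular, when $M_n=M$, we have $\ess_n(\lambda)\to\ess(\lambda)$ if and only if $D_\lambda<K$ on $\Theta\setminus\{\theta_0\}$, or equivalently $\kappa(\lambda)<1$.
\end{theorem}

Nothing is assumed about the number or the shape of the secondary wells. Results (ii) and (iii) use the fact that the target is a posterior. For an arbitrary target, the contributions of a well to the mean of $z_j$ could cancel, as they do for a rotationally symmetric ring around $\theta_0$. Sampling noise in the likelihood rules this out. In Result (iii), the identity $\int p_\theta=1$ forces that noise to deepen a borderline well, relative to its height, with positive probability.

The next result describes the time scales on which the wells matter.

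\begin{theorem}[Finite runs and autocorrelations]\label{t:finite}
Suppose that Assumptions~\ref{a:prop}--\ref{a:tail} hold.
\begin{itemize}
\item[(i)] Let $N_n\to\infty$ with $n^{-1}\log N_n\to t\in[0,\infty]$. Results (i) and (ii) of Theorem~\ref{t:main} hold for $\tau_n(f,N_n)$ and $\ess_n(\lambda,N_n)$, with $D_\lambda$ replaced by $\min\{D_\lambda,t\}$.
\item[(ii)] Let $a>0$. If $a\kappa(\lambda)<1$, then $\sup_kk^a\rho_n(k;f)=O_P(1)$ for every test function $f$. If $a\kappa(\lambda)>1$, then $\max_j\sup_kk^a\rho_n(k;z_j)\to\infty$.
\end{itemize}
\end{theorem}

A well that is deeper than it is high therefore starts to matter when the run length reaches the reciprocal of its mass, on the exponential scale. This happens before the run is long enough to escape from it.

\section{Tuning guidelines and analysis of the criterion}\label{sec:tuning}

We derive the optimal scaling in Section~\ref{sec:critical} and a safeguard in Section~\ref{sec:repair}. Section~\ref{sec:connection} relates the criterion to the literature on metastability.

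\subsection{A critical scaling}\label{sec:critical}

The function $\kappa$ is nonincreasing and tends to zero at infinity (Lemma~\ref{l:land}). Hence
\[
\lambda_c:=\inf\{\lambda>0:\kappa(\lambda)\le1\}
\]
is finite. By Theorem~\ref{t:main}, the ESS is exponentially small for every $\lambda<\lambda_c$. We put $\ess(0):=0$.

\begin{theorem}[Optimal scaling]\label{t:opt}
Suppose that Assumptions~\ref{a:prop}--\ref{a:tail} hold, and let $\hat\lambda_n$ satisfy $\ess_n(\hat\lambda_n)\ge\sup_{\lambda>0}\ess_n(\lambda)-o_P(1)$. Then:
\begin{itemize}
\item[(i)] $\hat\lambda_n\ge\lambda_c-o_P(1)$;
\item[(ii)] if $\kappa(\lambda)<1$ for all $\lambda>\lambda_c$, then
\[
\sup_{\lambda>0}\ess_n(\lambda)\to\max_{\lambda\ge\lambda_c}\ess(\lambda),
\]
and the distance from $\hat\lambda_n$ to the set of maximizers on the right-hand side tends to zero.
\end{itemize}
\end{theorem}

The condition in (ii) fails only if $\kappa$ equals exactly one on a whole interval.

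When $MM^T=\I^{-1}$, the limiting acceptance rate is $2\,\E\Phi(-\lambda\|\epsilon\|/2)$, where $\Phi$ is the standard normal distribution function \citep[Corollary~1]{SG}. For $d=1$ this is $(2/\pi)\arctan(2/\lambda)$. The convergence is uniform in $\lambda$ (Lemma~\ref{l:lag}), so the ESS-optimal acceptance rate is asymptotically at most $2\,\E\Phi(-\lambda_c\|\epsilon\|/2)$.

\subsection{Restoring the Gaussian guidelines}\label{sec:repair}

In practice $\lambda_c$ is unknown. The constraint can be removed by occasional long proposals, a device studied under the name of small-world MCMC by \citet{GK}. A vanishing proportion of them is enough.

\begin{proposition}\label{p:repair}
Suppose that Assumptions~\ref{a:prop}--\ref{a:tail} hold. At each iteration, independently with probability $1/n$, use the increment $\lambda M_n\epsilon$ instead of $\lambda M_n\epsilon/\sqrt n$. For this algorithm, $\tau_n(f)\to\tau(f)$ for every $\lambda>0$ and every test function $f$, and the conclusions of Theorem~\ref{t:opt}(ii) hold with $\lambda_c$ replaced by $0$.
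\end{proposition}

The limit $\tau(f)$ is that of the unmodified Gaussian algorithm, so the safeguard has no asymptotic cost. This suggests the following guideline: \emph{tune as for a Gaussian target, and drop the factor $1/\sqrt n$ at random in one proposal out of $n$.}

\subsection{Connection to metastability}\label{sec:connection}

At low temperature, the spectral gap of a Metropolis chain is governed by the greatest depth of a well, whatever its height \citep{HS}. In our setting, a single secondary strict local minimum of $K$ makes the gap exponentially small for every $\lambda$; see the proof of Proposition~\ref{p:ex}. Theorem~\ref{t:main} shows that this need not affect the ESS at all.

\citet{DW} consider small-noise diffusions on a compact manifold, with finitely many equilibria. Their Theorem~4.5 gives a logarithmic upper bound on the variance of time averages, and it contains the diffusion analogue of the exponent $D_\lambda-K$. They conjecture the matching lower bound and outline its proof for a double well. Theorem~\ref{t:main}(ii) is a two-sided result of this type, for RWM in a random landscape with arbitrary wells. The logarithmic scale cannot, however, distinguish between scalings whose exponent is zero. Tuning requires the exact limit in Result (i), and the equivalence requires Result (iii).

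Finally, depth is not given here by the level of a saddle point, because Gaussian proposals can jump over it. \citet{MPS} study two wells at $\pm1$, with target and proposal variances $\sigma^2$. Theorem~1 of their arXiv version states the saddle level $1/2$ as the exponent of the flow, in units of $\sigma^{-2}$. Our formula differs: by \eqref{eq:cost}, the step from $-1/5$ to $1/5$ costs only $8/25+2/25=2/5$. Such steps are the reason why $\lambda_c$ is finite.

\section{Three examples}\label{sec:examples}

We consider the following models.
\begin{itemize}
\item[(a)] \emph{Logistic regression}, with $\Theta=\R^d$, a positive log-concave prior, and random covariates whose second-moment matrix is finite and nonsingular.
\item[(b)] \emph{Frequency estimation}. One observes $X$, uniform on $[-1,1]$, and $(\cos\theta X,\sin\theta X)$ plus standard normal noise. The set $\Theta$ is a compact interval containing $[\theta_0-9,\theta_0+9]$.
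\item[(c)] The \emph{normal mixture} $wN(\theta,1)+(1-w)N(-\theta,1)$, with known $w\in(0.5,0.6]$, $\theta_0=2$, $\Theta=[-3,3]$ and $M^2=1/\I$.
\end{itemize}
In (b) and (c), the prior is any continuous positive density. Let $h_w:=(2w-1)\log\{w/(1-w)\}$.

\begin{proposition}\label{p:ex}
The three models satisfy Assumptions~\ref{a:reg} and~\ref{a:tail}. Under Assumption~\ref{a:prop}:
\begin{itemize}
\item[(a)] in logistic regression, $\kappa(\lambda)=0$ for all $\lambda$;
\item[(b)] in frequency estimation, $\kappa(\lambda)\le2/(\pi-1)<1$ for all $\lambda$, although the spectral gap is exponentially small in $n$;
\item[(c)] in the mixture, $\lambda_c\ge1.1/\sqrt{h_w}$, and $\lambda_c\ge4.8$ when $w=0.6$.
\end{itemize}
\end{proposition}

Part (a) justifies the use of the Gaussian limit for the ESS in the model studied numerically by \citet{SG}. Part (b) gives the same conclusion for a model that can have any number of modes.

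In part (c) with $w=0.6$, the limiting ESJD is maximized at $\lambda\approx2.42$, with acceptance rate $0.44$. At this scaling the ESS tends to zero exponentially fast. The ESS-optimal acceptance rate is asymptotically below $0.26$, and the bound on it tends to zero as $w\downarrow1/2$. The run lengths involved need not be extreme: for $w=0.6$ and $n=100$, $e^{nh_w}$ is about $3{,}300$. This figure is only indicative, since it ignores subexponential factors.

\section{Discussion}

We have shown that the large-sample behaviour of the ESS is decided by comparing the depth of each well with its height. The Bernstein--von Mises approximation is local and cannot detect the outcome of this comparison. The spectral gap ignores the height and is too pessimistic.

Our results concern stationary chains, a fixed dimension and well-specified models with independent observations. Within this framework, Theorem~\ref{t:main} leaves one case open: $\kappa(\lambda)=1$ with a preconditioner whose error is not $o_P(n^{-1/2})$, such as a plug-in Fisher information. There we know only that any decay of the ESS is subexponential. It would also be interesting to find the analogue of \eqref{eq:cost}, and of $\lambda_c$, for gradient-based proposals.

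\appendix
\section{Proofs}

We take $\theta_0=0$ and drop the subscript $\lambda$ when it is fixed. The variables $u$ and $\theta$ are always related by $u=\sqrt n\,\theta$, so that $z=u-\Delta_n$, and subsets of $\Theta$ are identified with their images. The letters $c,C$ denote positive constants. The letter $C_n$ denotes data-dependent numbers in $[1,\infty]$ with $\lim_{C\to\infty}\limsup_n\Prob(C_n>C)=0$. They may change from line to line, and never depend on $u$, on the lag $k$ or on the function $g$ below.

Let $\mu_n$, $q_n$ and $P_n$ be the posterior density, the increment density and the transition kernel in the variable $u$. Inner products, norms and variances of functions of $u$ refer to $\mu_n$. The Dirichlet form is
\[
\En(g):=\langle g,g-P_ng\rangle=\frac12\iint\{g(u)-g(u')\}^2w_n(u,u')\dd u\dd u',
\]
where $w_n(u,u'):=\min\{\mu_n(u),\mu_n(u')\}\,q_n(u'-u)$. Both factors of $w_n$ are positive semidefinite kernels, so the spectrum of $P_n$ lies in $[0,1]$ \citep[cf.][Lemma~3.1]{Bax}. In particular, $\rho_n(k;f)$ is nonnegative and nonincreasing in $k$.

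Put $G_n(\theta):=n^{-1/2}\sum_{i=1}^n\{L_\theta(Y_i)-K(\theta)\}$, so that
\begin{equation}\label{eq:V}
V_n=nK+\sqrt n\,G_n+\log\{\pi_0(0)/\pi_0\}.
\end{equation}
We use three standard consequences of Assumption~\ref{a:reg}, taken from \citet{vdV}.
\begin{itemize}
\item[(F1)] $K$ is locally Lipschitz, positive away from $0$, and $K(\theta)\sim\|\theta\|_\I^2/2$ as $\theta\to0$ (proof of Theorem~5.39). Hence $K(\theta)\ge c_R|\theta|^2$ on $\Theta_R$.
\item[(F2)] $G_n$ converges in law in $C(\Theta_R)$ to a centred Gaussian process $G$ with the covariance of $L_\theta(Y_1)$. Moreover, $\E\sup_{\Theta_s}|G_n|\le C_Rs$ for $s\le R$ (Example~19.7 and Corollary~19.35).
\item[(F3)] For fixed $u$, $V_n(u/\sqrt n)=\frac12\|u-\Delta_n\|_\I^2-\frac12\|\Delta_n\|_\I^2+o_P(1)$ (Theorem~7.2).
\end{itemize}

\subsection{Preliminary results}

\begin{lemma}\label{l:post}
For all $R,\eta,m,b>0$:
\begin{itemize}
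\item[(a)] $|\log\mu_n(u)+nK(\theta)|\le\eta nK(\theta)+C_n$ on $\Theta_R$, and hence $n^{-1}\log\mu_n\to-K$ uniformly on $\Theta_R$;
\item[(b)] $\mu_n(u)\le C_n(1+|u|)^{-m}$ for all $u$, and $\pi_n(K>b)\le e^{-nb+o_P(n)}$;
\item[(c)] the posterior law of $z$ converges in total variation to $N(0,\I^{-1})$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply (F2) on each shell $2^j\le1+|u|<2^{j+1}$. This gives
\[
\E\sup_{\Theta_R}\frac{\sqrt n\,|G_n(\theta)|}{(1+|u|)^{3/2}}\le C\sum_{j\ge0}2^{-j/2}<\infty.
\]
By \eqref{eq:V}, Young's inequality and (F1), $|V_n-nK|\le\eta nK+C_n$ on $\Theta_R$. For $|\theta|\ge e$ we have $\log(1+|u|)\le\{1+\log(2\sqrt n)\}\log|\theta|$. Together with Assumption~\ref{a:tail}, these bounds give $e^{-V_n}\le C_n(1+|u|)^{-m}$ on $\Theta$. They also give $e^{-V_n}\ge1/C_n$ for $|u|\le1$. Thus $\int e^{-V_n}\dd u$ lies between $1/C_n$ and $C_n$, which proves (a) and the first part of (b).

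For the second part of (b), use (a) on $\Theta_R$, and the bound $\pi_n(\Theta\setminus\Theta_R)\le C_nn^{d/2}R^{d-cn}$ with $R$ large.

Finally, by (F3), the difference $e^{-V_n}-\exp(\frac12\|\Delta_n\|_\I^2-\frac12\|u-\Delta_n\|_\I^2)$ tends to zero for each $u$. It is bounded in absolute value by $C_n(1+|u|)^{-d-1}$. Dominated convergence on the events $\{C_n\le C\}$ shows that it tends to zero in $L^1(\mathrm{d}u)$, which gives (c).
\end{proof}

It follows that all posterior moments of a test function are $O_P(1)$, and that its variance has a positive limit.

\begin{lemma}\label{l:land}
The sublevel sets of $K$ are compact. The function $D_\lambda$ is continuous, and $\{\theta\ne0:D_\lambda(\theta)\ge aK(\theta)\}$ is compact for every $a>0$. The function $\kappa$ is finite and nonincreasing, and tends to zero at infinity.
\end{lemma}

\begin{proof}
Adding a step at the start of a path, and using $K\le B$, gives
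\[
B(x)\le\max\{J(x,y),B(y)\}\le B(y)+|K(x)-K(y)|+|x-y|^2/(2\lambda^2).
\]
So $B$ and $D$ are continuous. Assumption~\ref{a:tail} and the law of large numbers give $K(\theta)\ge c\log|\theta|$ and $\max_{[0,\theta]}K\le(1+\eta)K(\theta)$ outside $\Theta_R$. By \eqref{eq:segment}, $D_\lambda/K\to0$ as $|\theta|\to\infty$, uniformly in $\lambda$. The same holds as $\theta\to0$, by (F1). On $\Theta_R$, the one-step path gives $D_\lambda(\theta)\le|\theta|^2/(2\lambda^2)\le K(\theta)/(2c_R\lambda^2)$. As $J_\lambda$ is nonincreasing in $\lambda$, all the claims follow.
\end{proof}

The next lemma is a uniform version of the argument used for Theorem~1 of \citet{SG}.

\begin{lemma}\label{l:lag}
For fixed $k$ and $f$, $\sup_{\lambda>0}|\rho_n(k;f)-\rho(k;f)|\to0$. The acceptance rate also converges uniformly in $\lambda$.
\end{lemma}

\begin{proof}
Consider two RWM kernels $P,P'$ with targets $\mu,\mu'$ and symmetric increment densities $q,q'$. Put $\delta:=\int|\mu-\mu'|+\int|q-q'|$. Since $|\min(a,b)-\min(a',b')|\le|a-a'|+|b-b'|$, the off-diagonal parts of $\mu\otimes P$ and $\mu'\otimes P'$ differ by at most $2\delta$ in variation norm. The diagonal parts then differ by at most $3\delta$. Hence $\|\mu\otimes P-\mu\otimes P'\|\le6\delta$.

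Replace $P$ by $P'$ one step at a time, starting from the last and using $\mu P=\mu$. This shows that the stationary laws of $k+1$ consecutive states differ by at most $(6k+1)\delta$. For the standardized chain and its limit, $\delta$ does not depend on $\lambda$ and tends to zero. The bounded fourth moments of $f$ give the convergence of the covariances.
\end{proof}

\subsection{Upper bounds on autocorrelations}

Write $g_F$ for the Lebesgue average of $g$ over a ball $F$, and let $F_*:=\{u:|u|\le1\}$. The main step is a weighted Poincar\'e inequality whose constant does not grow with $n$.

\begin{lemma}\label{l:poinc}
For every $\eta>0$ there is an $R$ such that, with $T_n(u):=\mu_n(u)^{-\eta}\exp\{nD(\theta)\ind_{\Theta_R}(\theta)\}$,
\[
\int(g-g_{F_*})^2\,T_n^{-1}\dd\mu_n\le C_n\,\En(g)\qquad\text{for all bounded }g.
\]
\end{lemma}

\begin{proof}
Take $R$ from Assumption~\ref{a:tail} applied with $\eta/2$, and put
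\[
\omega(u):=\mu_n(u)^{1+\eta/2}\exp\{-nD(\theta)\ind_{\Theta_R}(\theta)\}.
\]
For each $u\in\sqrt n\,\Theta$, we shall construct balls $F_1,\ldots,F_l=F_*$, with $l\le C(1+|u|)$ and radii at least $1/\{2(1+|u|)\}$, such that
\begin{equation}\label{eq:route}
w_n\ge\omega(u)/C_n\quad\text{on }F_{i-1}\times F_i\quad(1\le i\le l),\qquad\text{where }F_0:=\{u\}.
\end{equation}

We first show that this is enough. Let $e(u):=\int\{g(u)-g(u')\}^2w_n(u,u')\dd u'$, whose integral is $2\En(g)$. By Jensen's inequality and \eqref{eq:route},
\[
\{g(u)-g_{F_1}\}^2\le C_n(1+|u|)^d\,\frac{e(u)}{\omega(u)},\qquad (g_{F_{i-1}}-g_{F_i})^2\le C_n(1+|u|)^{2d}\,\frac{\En(g)}{\omega(u)}\quad(i\ge2).
\]
The Cauchy--Schwarz inequality gives
\[
\omega(u)\{g(u)-g_{F_*}\}^2\le C_n(1+|u|)^{2d+2}\{e(u)+\En(g)\}.
\]
Multiply by $\mu_n(u)^{\eta/2}$, which is at most $C_n(1+|u|)^{-3d-3}$ by Lemma~\ref{l:post}(b). Integrating in $u$ proves the lemma.

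Near $0$ and outside $\Theta_R$, we take $l:=\lceil1+|u|\rceil$ and $F_i:=(1-i/l)u+(i/l)F_*$. Points of consecutive sets are within distance $3$, and $q_n\ge1/C_n$ on the ball of radius $3$. It is therefore enough to show that
\begin{equation}\label{eq:hull}
\mu_n(u')\ge\mu_n(u)^{1+\eta/2}/C_n\quad\text{for all $u'$ in the convex hull of }\{u\}\cup F_*.
\end{equation}

\emph{Case $|\theta|>R$.} We have $F_*\subset\sqrt n\,U$ for large $n$, and $\mu_n=\mu_n(0)e^{-V_n}$. So \eqref{eq:hull} follows from Assumption~\ref{a:tail}.

\emph{Case $|\theta|\le\delta$.} Choose $\zeta>0$ with $(1+\zeta)^2\le(1-\zeta)(1+\eta/2)$. On the hull, $\|u'\|_\I\le\max(\|u\|_\I,C)$. By (F1), we can fix $\delta>0$ so small that $nK(u'/\sqrt n)\le(1+\zeta)nK(\theta)+C$ there. Lemma~\ref{l:post}(a) gives
\[
\mu_n(u')\ge e^{-(1+\zeta)^2nK(\theta)}/C_n,\qquad \mu_n(u)\le C_ne^{-(1-\zeta)nK(\theta)},
\]
and \eqref{eq:hull} follows.

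\emph{Case $\delta\le|\theta|\le R$.} Let $\zeta>0$ now be smaller than the minimum of $\eta K/2$ over this compact region. Each $\theta$ in the region is joined to $0$ by a path $x_0,\ldots,x_m$ of cost less than $B(\theta)+\zeta$. By continuity, the same path with one more initial step serves for all nearby points. By compactness, we may thus assume that $m$ is bounded and that all the paths lie in a fixed compact set.

Put $F(x):=(\sqrt n-1/r)x+F_*$, which is contained in $\sqrt n\,\Theta$ by convexity. We use the balls $F(x_0),\ldots,F(x_m)=F_*$. The points of $F(x)/\sqrt n$ are within $C/\sqrt n$ of $x$. Also, $-n^{-1}\log q_n(\sqrt n\,x)\to|x|^2/(2\lambda^2)$ uniformly on bounded sets. Hence Lemma~\ref{l:post}(a) gives, uniformly in $\theta$ and on all the products in \eqref{eq:route},
\[
-n^{-1}\log w_n\le B(\theta)+\zeta+o_P(1),\qquad -n^{-1}\log\omega(u)=B(\theta)+\eta K(\theta)/2+o_P(1).
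\]
This proves \eqref{eq:route}.
\end{proof}

\begin{lemma}\label{l:upper}
For every test function $f$, $\varepsilon\in(0,1)$ and $m>0$, there is an $R$ such that, for all $k\ge1$,
\[
\rho_n(k;f)\le C_n\Big[k^{-m}+k^\varepsilon\,\pi_n\big\{\theta\in\Theta_R:e^{nD(\theta)}>k^{1-\varepsilon}\big\}\Big].
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:poinc} with $\eta:=\varepsilon/\{4(m+1)\}$. Put $v:=k^{\varepsilon/2}$ and $s:=k^{1-\varepsilon/2}$. For $|g|\le v$, splitting $\int(g-g_{F_*})^2\dd\mu_n$ according to whether $T_n\le s$ gives
\[
\Var(g)\le C_ns\,\En(g)+\gamma,\qquad \gamma:=4v^2\mu_n(T_n>s).
\]
Let $f_v:=f\ind\{|f|\le v\}$ and $a_j:=\Var(P_n^jf_v)$. The spectrum lies in $[0,1]$, so $\En(P_n^jf_v)\le a_j-a_{j+1}$. Hence $a_{j+1}-\gamma\le\{1-1/(C_ns)\}(a_j-\gamma)$, and
\[
a_j\le v^2e^{-j/(C_ns)}+\gamma.
\]
Take $j:=\lfloor k/2\rfloor$. The first term is then at most $C_nk^{-m}$, with a new $C_n$.

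If $T_n(u)>s$, then either $\theta$ belongs to the set in the statement, or $\mu_n(u)<k^{-2(m+1)}$. The latter event has posterior probability at most $k^{-m-1}\int\mu_n^{1/2}\dd u\le C_nk^{-m-1}$. This bounds $\gamma$. Finally,
\[
\rho_n(k;f)\Var(f)\le\Var(P_n^jf)\le2a_j+2\int f^2\ind\{|f|>v\}\dd\mu_n.
\]
The last integral is at most $C_nk^{-m}$, because all moments of $f$ are $O_P(1)$.
\end{proof}

\subsection{Lower bounds on autocorrelations}

\begin{lemma}\label{l:well}
Suppose that $D_\lambda(\theta_*)>0$, and put $b:=B_\lambda(\theta_*)$. There is a set $A\subset\{K<b\}$, bounded away from $0$, such that $J_\lambda(x,y)\ge b$ for all $x\in A$ and $y\in\Theta\setminus A$, and:
\begin{itemize}
\item[(a)] $\log\pi_n(A)\ge-nK(\theta_*)-\sqrt n\,G_n(\theta_*)-O_P(\log n)$;
\item[(b)] $\En(\ind_A)\le e^{-nb+o_P(n)}$;
\item[(c)] with probability tending to one, $|\Cov(z_j,\ind_A)|\ge c\sqrt n\,\pi_n(A)$ for some $j$;
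\item[(d)] for this $j$ and any fixed $s\in(0,D_\lambda(\theta_*))$, $\min_{k\le e^{ns}}\rho_n(k;z_j)\ge e^{-nK(\theta_*)-o_P(n)}$.
\end{itemize}
Parts (b) and (d) hold uniformly over the algorithms with scalings in $(0,\lambda]$.
\end{lemma}

\begin{proof}
Let $A$ be the set of endpoints of the paths that start at $\theta_*$ and cost less than $b$. Then $\theta_*\in A\subset\{K<b\}$ and $0\notin A$, and every step out of $A$ costs at least $b$. If $K(x)<b$, then $J(x,y)<b$ for all $y$ near $x$. Hence $A$ is relatively open in $\Theta$, and $\bar A\cap\{K<b\}=A$. In particular, $0\notin\bar A$.

\emph{Part (a).} For large $n$, the set $\{\theta\in\Theta:|\theta-\theta_*|\le1/n\}$ lies in $A$. By convexity, its volume is at least $cn^{-d}$. On this set, $V_n\le V_n(\theta_*)+C_n$, by Assumption~\ref{a:reg}. Now use \eqref{eq:V}.

\emph{Part (b).} The quantity $\En(\ind_A)$ is the integral of $w_n$ over $x\in A$ and $y\notin A$. The points with $K(y)>b$ contribute at most $\pi_n(K>b)$. For the others, and any $\alpha\in(0,1)$,
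\[
\max\{K(x),K(y)\}\ge\alpha\{b-|x-y|^2/(2\lambda^2)\}.
\]
By Lemma~\ref{l:post}(a), their contribution under any scaling in $(0,\lambda]$ is at most
\[
e^{-\alpha nb+o_P(n)}\,\E_\epsilon\exp(\alpha|M_n\epsilon|^2/2).
\]
The expectation is $O_P(1)$ by Assumption~\ref{a:prop}. Let $\alpha\uparrow1$.

\emph{Part (c).} Let $h$ be the minimum of $K$ on $\bar A$, and $S$ the compact set on which it is attained. Since $h<b$, we have $S\subset A$. For $x\ne y$, the variance of $G(x)-G(y)$ is positive. Otherwise $p_x/p_y$ would be almost surely constant, hence equal to one, contradicting identifiability. A continuous Gaussian process on a compact metric space, whose increments all have positive variance, almost surely has a unique minimizer \citep[Lemma~2.6]{KP}. This applies to $G$ on $S$.

Let $\psi_n\to\psi$ be deterministic functions converging in $C(\bar A)$, where $\psi$ has a unique minimizer $x_*$ on $S$. Consider the measure on $A$ with density $\pi_0\exp(-nK-\sqrt n\,\psi_n)$. As $K$ is Lipschitz, the points within $1/n$ of $x_*$ have mass at least
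\[
\exp\{-nh-\sqrt n\,\psi(x_*)-o(\sqrt n)\}.
\]
Given an open neighbourhood $O$ of $x_*$, choose $\zeta>0$ such that $\psi>\psi(x_*)+\zeta$ on $S\setminus O$. The compact set $\{x\in\bar A\setminus O:\psi(x)\le\psi(x_*)+\zeta\}$ does not meet $S$, so $K-h$ is bounded away from zero on it. Thus $A\setminus O$ has mass at most
\[
\exp\{-nh-\sqrt n\,(\psi(x_*)+\zeta)+o(\sqrt n)\}.
\]
The mean of the normalized measure therefore tends to $x_*$.

By \eqref{eq:V}, (F2) and the extended continuous mapping theorem, the posterior mean of $\theta$ given $A$ converges in law to a random point of $S$. The unconditional posterior mean tends to $0\notin S$. Part (c) follows, because $\Cov(z,\ind_A)$ is $\sqrt n\,\pi_n(A)$ times the difference of these two means.

\emph{Part (d).} Let $f$ be $z_j$ minus its posterior mean. We have $|P_n^k\ind_A-\ind_A|\le1$ and $\|P_n^k\ind_A-\ind_A\|_1\le2k\En(\ind_A)$. For $k\le e^{ns}$ and $p>1$, H\"older's inequality and (b) give
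\[
|\langle f,P_n^k\ind_A-\ind_A\rangle|\le\|f\|_p\,e^{-n(1-1/p)(b-s)+o_P(n)}.
\]
Since $b-s>K(\theta_*)$, part (a) shows that this is $o_P(\pi_n(A))$ when $p$ is large. By (c), and the Cauchy--Schwarz inequality for the positive operator $P_n^k$,
\[
\langle f,P_n^kf\rangle\ge\frac{\langle f,P_n^k\ind_A\rangle^2}{\langle\ind_A,P_n^k\ind_A\rangle}\ge cn\,\pi_n(A)
\]
with probability tending to one. Part (a) completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
We allow $N_n=\infty$, with $t=\infty$. Let $t'>t$, or $t'=\infty$ if $t=\infty$, and put $D':=\min(D,t')$. For large $n$ and $k\le N_n$, we have $k<e^{nt'}$, so $D$ may be replaced by $D'$ in Lemma~\ref{l:upper}. Given $0<a<\beta$, choose $\varepsilon$ with $(1-\varepsilon)\beta-\varepsilon\ge a$. Markov's inequality gives
\begin{equation}\label{eq:master}
\rho_n(k;f)\le C_nk^{-a}(1+I_n)\quad(1\le k\le N_n),\qquad I_n:=\int_{\Theta_R}e^{n\beta D'}\dd\pi_n.
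\end{equation}
By Lemma~\ref{l:post}(a) and (F1), $I_n=O_P(1)$ if $\sup\beta D'/K<1$. In all cases, $I_n\le\exp\{n\sup(\beta D'-K)+o_P(n)\}$.

\emph{Result (i), convergence.} Suppose that $\min(D,t)<K$ away from $0$. The set $\{\theta\ne0:D\ge K/2\}$ is compact, so we can choose $t'$ and $\beta>1$ with $\sup\beta D'/K<1$. With $1<a<\beta$, the bound \eqref{eq:master} is $C_n$ times a summable sequence. Lemma~\ref{l:lag} then gives $\tau_n(f,N_n)\to\tau(f)$.

\emph{Result (i), exponential rate.} Let $\Gamma:=\max\{\min(D,t)-K\}$, which is nonnegative. Summing \eqref{eq:master} with $1<a<\beta\le2$ gives
\[
n^{-1}\log\tau_n(f,N_n)\le\sup(\beta D'-K)+o_P(1).
\]
The supremum may be restricted to the compact set $\{D\ge K/2\}$, so it tends to $\Gamma$ as $\beta\downarrow1$ and $t'\downarrow t$.

If $\Gamma=0$, the lower bound follows from $\tau_n\ge1$. Otherwise, let $\theta_*$ attain $\Gamma$ and take $0<s<\min\{D(\theta_*),t\}$. Eventually $e^{ns}\le N_n/2$, and Lemma~\ref{l:well}(d) gives
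\begin{equation}\label{eq:lower}
\max_j\tau_n(z_j,N_n)\ge e^{n\{s-K(\theta_*)\}-o_P(n)}.
\end{equation}
Let $s$ increase to $\min\{D(\theta_*),t\}$.

\emph{Result (ii).} If $a\kappa<1$, use \eqref{eq:master} with $N_n=\infty$ and $a<\beta<1/\kappa$. If $a\kappa>1$, choose $\theta_*$ and $s<D(\theta_*)$ with $as>K(\theta_*)$, and use Lemma~\ref{l:well}(d) at $k=\lfloor e^{ns}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Results (i) and (ii) are the case $N_n=\infty$ of the previous proof. The final equivalence follows from Results (i)--(iii) and Lemma~\ref{l:land}. It remains to prove Result (iii).

Suppose that $D(\theta_*)=K(\theta_*)=:h>0$, and take $A$ from Lemma~\ref{l:well}, with $b=2h$. Since $p_{\theta_*}\ne p_0$, we have $\E e^{-2L_{\theta_*}}=\int p_{\theta_*}^2/p_0\in(1,\infty]$. Choose $\zeta>0$ with $e^\zeta<\E e^{-2L_{\theta_*}}$. Let $Q:=\{K\le2h+\zeta\}$, which is compact, and $H(x):=G(x)-2G(\theta_*)$. We first show that
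\begin{equation}\label{eq:support}
\Prob\Big(\min_QH>2\Big)>0.
\end{equation}

By weak compactness, some probability measure $\nu$ on $Q$ minimizes the variance of $W:=\int H\dd\nu$. Suppose that this variance is zero. Then $\int L_x\,\nu(\mathrm{d}x)-2L_{\theta_*}$ is almost surely equal to its mean, which is at most $\zeta$. Jensen's inequality gives
\[
\E e^{-2L_{\theta_*}}\le e^\zeta\int\E e^{-L_x}\,\nu(\mathrm{d}x)=e^\zeta,
\]
a contradiction. So $\Var W>0$. Perturbing $\nu$ towards a point mass shows that $\Cov\{H(x),W\}\ge\Var W$ for all $x\in Q$. Hence $H(x)=a(x)W+H'(x)$, where $a\ge1$ and $H'$ is a continuous process independent of $W$. As $W$ exceeds any given level with positive probability, \eqref{eq:support} follows.

By (F2) and the portmanteau theorem, the events $\Omega_n:=\{\min_QG_n>2G_n(\theta_*)+2\}$ satisfy $\liminf\Prob(\Omega_n)>0$. We now refine Lemma~\ref{l:well}(b) on $\Omega_n$. The points $y\notin Q$ contribute at most $e^{-n(2h+\zeta)+o_P(n)}$ to $\En(\ind_A)$. Uniformly over $x\in A$ and $y\in Q\setminus A$, \eqref{eq:V} and the condition on $M_n$ give
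\begin{align*}
\max\{V_n(x),V_n(y)\}&\ge n\max\{K(x),K(y)\}+2\sqrt n\,\{G_n(\theta_*)+1\}-C,\\
-\log q_n(\sqrt n(y-x))&=n|x-y|^2/(2\lambda^2)+o_P(\sqrt n).
\end{align*}
We have $J(x,y)\ge2h$, and the volume factors are polynomial in $n$. Thus, on $\Omega_n$,
\[
\En(\ind_A)\le\exp\{-2nh-2\sqrt n\,G_n(\theta_*)-2\sqrt n+o_P(\sqrt n)\}\le\pi_n(A)^2e^{-2\sqrt n+o_P(\sqrt n)},
\]
where the second inequality is Lemma~\ref{l:well}(a). The Cauchy--Schwarz inequality in the spectral representation of $P_n$ gives
\[
\Cov(z_j,\ind_A)^2\le\En(\ind_A)\Var(z_j)\sum_{k\ge0}\rho_n(k;z_j)\le\En(\ind_A)\Var(z_j)\,\tau_n(z_j).
\]
By Lemma~\ref{l:well}(c), $\max_j\tau_n(z_j)\ge e^{2\sqrt n-o_P(\sqrt n)}$ on $\Omega_n$, which proves Result (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
We begin with the limiting RWM. For $\lambda'\ge\lambda$, its increment densities satisfy $q_{\lambda'}\ge(\lambda/\lambda')^dq_\lambda$. Its spectral gap is therefore bounded below locally uniformly in $\lambda$. Each $\rho(k;z_j)$ is continuous in $\lambda$, by the bound in the proof of Lemma~\ref{l:lag}. So $\ess$ is positive and continuous on $(0,\infty)$.

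The mean squared jump tends to zero as $\lambda\to0$. It also does so as $\lambda\to\infty$, because the acceptance rate vanishes and the target has fourth moments. In both limits, $\rho(k;z_j)\ge\rho(1;z_j)^k\to1$. Thus $\ess$ extends continuously to $[0,\infty]$, with value $0$ at both ends.

Let $\ess^{(m)}$ be the version of $\ess$ that uses only the first $m$ lags. It is also continuous on $[0,\infty]$, and it decreases to $\ess$ as $m\to\infty$. By Dini's theorem the convergence is uniform. Since autocorrelations are nonnegative, Lemma~\ref{l:lag} now gives
\begin{equation}\label{eq:optimistic}
\sup_{\lambda>0}\{\ess_n(\lambda)-\ess(\lambda)\}\le o_P(1).
\end{equation}

\emph{Result (i).} If $0<\lambda<\lambda_c$, then $\kappa(\lambda)>1$. The bound \eqref{eq:lower} is uniform over smaller scalings, so $\sup_{\lambda'\le\lambda}\ess_n(\lambda')\to0$. On the other hand, $\ess_n$ has a positive limit at any sufficiently large scaling, by Lemma~\ref{l:land} and Theorem~\ref{t:main}(i). Hence $\Prob(\hat\lambda_n\le\lambda)\to0$.

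\emph{Result (ii).} Theorem~\ref{t:main}(i), continuity and \eqref{eq:optimistic} give
\[
\max_{\lambda\ge\lambda_c}\ess(\lambda)-o_P(1)\le\sup_{\lambda>0}\ess_n(\lambda)\le\ess(\hat\lambda_n)+o_P(1).
\]
Both claims follow from Result (i) and the continuity of $\ess$ on $[0,\infty]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:repair}]
The new increment density is $q_n^*(u)=(1-1/n)q_n(u)+n^{-1-d/2}q_n(u/\sqrt n)$. It is a mixture of centred Gaussians, so the kernel is still a positive operator. Lemma~\ref{l:lag} still holds, since $\int|q_n^*-q_n|\le2/n$.

Lemma~\ref{l:poinc} now holds with $D$ replaced by $0$. Its first two cases are unchanged, because $q_n^*\ge q_n/2$. In the third, use the one-step path from $\theta$ to $0$. We have $n^{-1}\log q_n^*(\sqrt n\,x)\to0$ uniformly on bounded sets, so $-n^{-1}\log w_n\le K(\theta)+o_P(1)$ along this path, as required.

Lemma~\ref{l:upper} then gives $\rho_n(k;f)\le C_nk^{-2}$, and so $\tau_n(f)\to\tau(f)$. The statement on optimal scaling follows from \eqref{eq:optimistic} as before.
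\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ex}]
In each model, the log-density is smooth in $\theta$, with a gradient bounded by a square-integrable function, and the Fisher information is continuous. This gives the Lipschitz condition and differentiability in quadratic mean \citep[Lemma~7.6]{vdV}. Identifiability and $\I>0$ follow from the nonsingular design in (a), and from the formula for $K$ in (b). In (c), they follow from the mean $(2w-1)\theta$ and the bound on $\I$ below. Assumption~\ref{a:tail} holds by log-concavity or boundedness.

\emph{Part (a).} The function $K$ is convex, so \eqref{eq:segment} gives $D=0$.

\emph{Part (b).} With $v:=\theta-\theta_0$, we have $K=1-(\sin v)/v$. This increases with $|v|$ on $[0,\pi]$, and lies in $[1-1/\pi,1+1/\pi]$ for $|v|\ge\pi$. By \eqref{eq:segment}, $D/K\le2/(\pi-1)$.

There is a strict local minimizer $\theta_*$ with $v\in(2\pi,5\pi/2)$. Choose $\delta$ so that it is the only minimizer within distance $2\delta$. On any path to $\theta_0$, consider the first step that leaves the ball of radius $\delta$ around $\theta_*$. It either ends in the annulus of radii $\delta$ and $2\delta$, or has length at least $\delta$. In both cases its cost exceeds $K(\theta_*)$ by a fixed amount, so $D(\theta_*)>0$. By Lemma~\ref{l:well}, the gap is at most $\En(\ind_A)/\Var(\ind_A)\le e^{-nD(\theta_*)+o_P(n)}$.

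\emph{Part (c).} We use the original parameter, so $\theta_0=2$. Let $\varphi$ be the standard normal density, $a(y):=w\varphi(y-2)$ and $b(y):=(1-w)\varphi(y+2)$. Differentiating the log-density twice gives
\[
\I=1-\int y^2\,\frac{4ab}{a+b}\dd y\ge1-e^{-2}>0.86,
\]
since $4ab/(a+b)\le2\sqrt{ab}\le e^{-2}\varphi$. The value $\theta=-2$ exchanges the two weights, so $K(-2)\le h_w$ by the data-processing inequality.

For $x\in[-1.2,1.2]$, the probabilities of the event $\{-1.6\le Y\le1.6\}$ under $x$ and under $\theta_0$ differ by at least
\[
\Phi(0.4)-\Phi(-2.8)-\Phi(-0.4)>0.3.
\]
Pinsker's inequality gives $K(x)\ge0.18$. A path from $-2$ to $2$ either visits $[-1.2,1.2]$, or steps from below $-1.2$ to above $1.2$. Such a step costs at least $2.4^2\,\I/(2\lambda^2)\ge2.47/\lambda^2$. Therefore
\[
B_\lambda(-2)\ge\min\{0.18,\ 2.47/\lambda^2\}.
\]
Since $2h_w\le2h_{0.6}<0.163$, this exceeds $2K(-2)$ at $\lambda=1.1/\sqrt{h_w}$. So $\kappa>1$ at that scaling, which proves the first bound.

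Now let $w=0.6$. For $x\le-1.2$, the probabilities of $\{Y>0\}$ under $x$ and under $\theta_0$ differ by at least $0.2\{\Phi(2)-\Phi(-1.2)\}>0.172$. Hence $K(x)\ge0.059$, and
\[
B_\lambda(-2)\ge\min\{0.18,\ 0.059+2.47/\lambda^2\}.
\]
At $\lambda=4.8$ this is greater than $0.166>2K(-2)$, so $\lambda_c\ge4.8$.
\end{proof}

\end{document}
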